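\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{\LARGE\bf On Non-Bayesian Social Learning\\ Where Bayesian Learning Fails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the social learning rule in which each agent repeatedly averages her Bayesian posterior with the previous beliefs of her neighbors. Molavi and Jadbabaie proved that, with finitely many states and signals, such agents learn what a Bayesian would learn. We show that with infinitely many states they learn more. For an arbitrary state space and countably many signals, a strongly connected network of at least two agents learns, outside a set of periods of density zero, if and only if the truth lies in the topological support of some agent's prior. No grain of truth and no Kullback--Leibler condition is needed. By a theorem of Freedman, Bayes' rule generically fails under this condition, and we show that the log-linear and diffusion rules fail with it. Among linear rules, those that succeed are exactly those that pass beliefs around some cycle without updating them. The key step is an oracle inequality in Hellinger distance for the agents' forecasts, which holds for arbitrary signal processes and does not require the model to be correct.
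\end{abstract}

\section{Introduction}

People often have to form opinions on questions whose possible answers cannot be listed in advance. Think of insurers pricing a new kind of risk. What they need to know is the whole distribution of claims, which is a point in an infinite-dimensional space. It is too much to ask that one of them assign positive probability to exactly the right distribution. One can ask that somebody be open-minded, in the sense of not ruling out any neighborhood of it. We study whether a society that contains such a person eventually learns.

Our agents follow the rule of Jadbabaie, Molavi, Sandroni, and Tahbaz-Salehi \cite{JMST}. In every period each agent applies Bayes' rule to a private signal, and mixes the result with the beliefs her neighbors held in the previous period. Molavi and Jadbabaie \cite{MJ} looked for minimal conditions under which this rule leads to learning. With finitely many states and signals they proved that a \emph{grain of truth} is enough: one agent must give the true state positive prior probability. This is also what a Bayesian needs, so their result says that the simple rule does as well as Bayes' rule in the limit.

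With infinitely many states, Bayes' rule is itself unreliable. It is consistent outside a set of states of prior probability zero \cite{Doob}, and at states whose Kullback--Leibler neighborhoods have positive prior probability \cite{Schwartz}. But Freedman showed that, with countably many signals, an open-minded Bayesian may become certain of a false state \cite{F63}. He also showed that failure is topologically typical. For a residual set of pairs of a prior and a true state, the posterior concentrates again and again on every nonempty open set \cite{F65}.

We show that the social learning rule overcomes this failure. In Freedman's setting, and in many settings with continuous signals, open-mindedness of one agent is necessary and sufficient for everybody to learn (Theorem \ref{thm:main}). Two agents who would each go wrong as Bayesians, even if they pooled their data, learn by naively averaging their opinions. Learning here means that beliefs converge outside a set of periods of density zero, or equivalently that their running averages converge. We prove that the exceptional periods cannot be removed, and that allowing them does not rescue Bayes' rule.

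The reason for the difference is that one outlier can destroy a Bayesian's belief in a nearly correct hypothesis. In the network, a copy of that belief is always in transit between two agents, where the current signals cannot touch it. Each outlier therefore costs the hypothesis only a bounded factor. This leads to a finite-time bound on forecast errors that needs no assumption on the signals (Theorem \ref{thm:oracle}), and to a version whose constants do not grow with the network (Theorem \ref{thm:free}). The mechanism is also necessary. A linear rule has the learning property if and only if beliefs can travel around some cycle without being updated (Corollary \ref{cor:class}). In particular, the property is lost if agents average their neighbors' \emph{current} posteriors.

The literature on averaging beliefs goes back to DeGroot \cite{DeGroot}. For finitely many states, the results of \cite{JMST,MJ} have been extended to random networks \cite{PFT}, to the diffusion rule, which averages current posteriors \cite{ZS}, and to log-linear rules \cite{LJS,MTJ}. Log-linear pooling is known to reject false states faster than linear pooling \cite{KITS}. Infinite state spaces have been studied mostly for log-linear rules \cite{NOU,WU}, and the consistency theorem of Wu and Uribe \cite{WU} assumes Schwartz's Kullback--Leibler condition. The linear rule was applied to a search problem on an interval in \cite{TSH}. A single agent who mixes her prior with her posterior appears in \cite{ENS}, and as the Soft-Bayes algorithm in \cite{OLL}, where her logarithmic regret is bounded. Related rules can outperform Bayes' rule under misspecification \cite{Massari,BFR}. In our comparison the truth is in the support of the prior.

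In statistics, guarantees that involve only Hellinger distances have been obtained from procedures built on robust tests \cite{Birge}. The closest is the $\rho$-posterior of Baraud and Birg\'e \cite{BB}. We borrow from that work the use of a bounded substitute for the log-likelihood ratio. Here it appears only in the proof, and the agents' rule is unchanged. We also use the change-of-measure argument for cumulative risk \cite{YB,Catoni}, Freedman's category argument, and the idea of \cite{MJ} that accurate forecasts in consecutive periods constrain beliefs.

\section{The Model}

There are $n$ agents and a measurable space $\Theta$ of states. Agent $i$ observes a signal $\omega_{i,t}$ in a measurable space $S_i$ in each period $t\ge1$. She believes that in state $\theta$ this signal has density $\ell_i(\cdot|\theta)$ with respect to a $\sigma$-finite measure on $S_i$, which we omit from integrals. The function $\ell_i$ is jointly measurable and may vanish. Let $\F_t$ be the $\sigma$-field generated by all signals up to time $t$.

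Unless we say otherwise, signal profiles are independent and identically distributed over time, and $\omega_{i,t}$ has density $p_i$. Signals of different agents in the same period may be correlated. The leading case is $p_i=\ell_i(\cdot|\theta^*)$ for a true state $\theta^*$, but we do not require that such a state exist.

The Hellinger distance between densities is given by $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$. It satisfies $h^2(p,q)\le\|p-q\|_1\le2h(p,q)$ and $h^2(p,q)\le\KL(p\|q)$, where $\KL$ is the Kullback--Leibler divergence. The distance of a state from the truth is
\[
d(\theta)=\Big(\sum_{i=1}^n h^2\big(p_i,\ell_i(\cdot|\theta)\big)\Big)^{1/2}.
\]
It vanishes exactly at the states that no agent can distinguish from the truth.

Agent $i$ holds a belief $\mu_{i,t}$, a probability measure on $\Theta$, starting from a prior $\mu_{i,0}$. Her \emph{forecast} is the density $m_{i,t}(s)=\int\ell_i(s|\theta)\,\mu_{i,t}(d\theta)$. Her Bayesian posterior in period $t$ is $r_{i,t}(\theta)\mu_{i,t-1}(d\theta)$, where
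\[
r_{i,t}(\theta)=\frac{\ell_i(\omega_{i,t}|\theta)}{m_{i,t-1}(\omega_{i,t})}.
\]
The denominator is almost surely finite. We set $0/0=1$, so an agent ignores a signal she considered impossible. The states at which a positive number is divided by zero form a $\mu_{i,t-1}$-null set, and the value assigned there has no effect.

The network is described by a stochastic matrix $A=(a_{ij})$. The rule of \cite{JMST,MJ} is
\begin{equation}\label{eq:rule}
\mu_{i,t}(d\theta)=a_{ii}\,r_{i,t}(\theta)\,\mu_{i,t-1}(d\theta)+\sum_{j\ne i}a_{ij}\,\mu_{j,t-1}(d\theta).
\end{equation}
To identify which of its features matters, we place it in a larger family. Given a matrix $B$ with $0\le b_{ij}\le a_{ij}$, the \emph{linear rule} $(A,B)$ is
\begin{equation}\label{eq:general}
\mu_{i,t}(d\theta)=\sum_{j=1}^n\big[b_{ij}\,r_{j,t}(\theta)+a_{ij}-b_{ij}\big]\,\mu_{j,t-1}(d\theta).
\end{equation}
Rule (\ref{eq:rule}) is the case in which $B$ is the diagonal part of $A$. The diffusion rule is the case $B=A$. For $n=1$ we obtain Bayes' rule if $b_{11}=1$, and an underreacting agent as in \cite{ENS} if $b_{11}<1$.

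We call the link from $j$ to $i$ \emph{stale} if $a_{ij}>b_{ij}$, that is, if $i$ gives some weight to the belief $j$ held before her latest signal. A \emph{stale cycle} is a directed cycle of stale links, possibly a loop. There is no stale cycle if and only if $(A-B)^n=0$.

It is convenient to write (\ref{eq:general}) in vector form. All beliefs are absolutely continuous with respect to $\xi=\sum_i\mu_{i,0}$. If $f_t(\theta)$ is the vector of their densities, then $\xi$-almost everywhere
\begin{equation}\label{eq:vector}
f_t(\theta)=M(r_t(\theta))\,f_{t-1}(\theta),\qquad M(r)=A-B+B\,\mathrm{diag}(r).
\end{equation}
Inequalities between vectors or matrices are entrywise.

\section{Asymptotic Learning}

In this section we find a necessary and sufficient condition for learning. We begin with the notion of learning. Let $\bar\mu_{i,t}=\frac1t\sum_{\tau=0}^{t-1}\mu_{i,\tau}$.

\begin{definition}\label{def:learn}
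Agent $i$ \emph{learns} on a sample path if $\bar\mu_{i,t}(d\ge\epsilon)\to0$ for every $\epsilon>0$.
\end{definition}

Since $d$ is bounded, this says that $\int d(\theta)\,\mu_{i,t}(d\theta)\to0$ along a set of periods of density one. The same mode of convergence is used for merging of opinions in \cite{LS}.

\begin{definition}
The truth is \emph{in the support} of a prior $\pi$ if $\pi(d<\epsilon)>0$ for every $\epsilon>0$.
\end{definition}

The following assumption is in force for the rest of the paper.

\begin{assumption}\label{as:net}
The network is strongly connected, that is, $A$ is irreducible, and $b_{ii}>0$ for all $i$.
\end{assumption}

Under rule (\ref{eq:rule}) with $n\ge2$, every link between distinct agents is stale, so every agent lies on a stale cycle.

Let $v$ be the stationary distribution of $A$, and put $w_j=\sum_iv_ib_{ij}>0$. Let $\gamma$ be the smallest positive number among the entries of $A$ and $A-B$. Since $A$ is irreducible with positive diagonal, all entries of $A^n$ are at least $\gamma^n$. We write $c$ and $C$ for positive constants that depend only on $(A,B)$ and may change from line to line.

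In our notation, the known result for finite models is the following.

\begin{theorem}[Molavi and Jadbabaie \cite{MJ}]\label{thm:MJ}
Suppose that $\Theta$ and all $S_i$ are finite, that agents use rule (\ref{eq:rule}), and that some prior gives the true state positive probability. Then $\mu_{i,t}(d>0)\to0$ almost surely for every $i$.
\end{theorem}

The next example, a variant of one in \cite{F63}, shows what happens to a Bayesian when the truth is only in the support of her prior.

\begin{example}\label{ex}
Signals are positive integers with true distribution $p(s)=2^{-s}$. In state $\theta_0$ signal $s$ has probability $\frac14(\frac34)^{s-1}$. In state $\theta_k$, $k\ge1$, signals follow $p$ conditioned on $\{1,\dots,k\}$. The prior probability of $\theta_k$, $k\ge0$, is proportional to $5^{-4^k}$. The truth is in the support of this prior.

The probability that none of the first $t$ signals exceeds $\frac12\log_2t$ is at most $(1-t^{-1/2})^t$, which is summable. So almost surely, for large $t$, a Bayesian has discarded every $\theta_k$ with $k\ge1$ and $4^k\le t$. Each signal multiplies the odds of $\theta_k$ against $\theta_0$ by at most $4$. The total odds against $\theta_0$ are therefore $O((4/5)^t)$. She becomes certain that signal $1$ has probability $1/4$, although she sees it half of the time.
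\end{example}

We will see that two such agents learn if they use rule (\ref{eq:rule}). The proof rests on two lemmas. The first is deterministic, and bounds the harm done by very small likelihood ratios. For $K\ge1$, let $\bar r$ denote $r$ truncated to the interval $[1/K,K]$, and define
\[
D=(2n+1)\log\frac{K^2}{\gamma},\qquad \varphi_j(r)=w_j\log\bar r-D\,1_{\{r<1/K\}}.
\]

\begin{lemma}\label{lem:path}
Let agent $k$ lie on a stale cycle, and let $e_k$ be the $k$th unit vector. For any $r_1,\dots,r_t\in[0,\infty)^n$, the vector $M(r_t)\cdots M(r_1)e_k$ has a coordinate, whose index depends only on $t$ and the cycle, that is at least
\[
\exp\Big(-D+\sum_{\tau=1}^t\sum_{j=1}^n\varphi_j(r_{j,\tau})\Big).
\]
\end{lemma}

\begin{proof}
Following the cycle gives agents $k_0=k,k_1,k_2,\dots$ with $(A-B)_{k_\tau k_{\tau-1}}\ge\gamma$. Define
\[
y_\tau=M(r_\tau)\cdots M(r_1)e_k,\qquad z_\tau=M(\bar r_\tau)\cdots M(\bar r_1)\mathbf 1,\qquad Z_\tau=\max_iz_{i,\tau}.
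\]
Concavity of the logarithm gives $\log z_{i,\tau}\ge\sum_ja_{ij}\log z_{j,\tau-1}+\sum_jb_{ij}\log\bar r_{j,\tau}$. Averaging over $i$ with weights $v_i$ and summing over $\tau$,
\begin{equation}\label{eq:jensen}
\log Z_t\ge\sum_{\tau=1}^t\sum_jw_j\log\bar r_{j,\tau}.
\end{equation}

Put $\kappa=\gamma/K^2$. Since $A/K\le M(\bar r)\le KA$, we have $Z_\tau\le KZ_{\tau-1}$. We also have $z_{i,\tau}\ge\kappa^nZ_\tau$ for all $i$. For $\tau\ge n$ this follows from $z_{i,\tau}\ge(\gamma/K)^nZ_{\tau-n}$, and for $\tau<n$ from $K^{-\tau}\le z_{i,\tau}\le K^\tau$.

Call period $\tau$ \emph{bad} if $r_{j,\tau}<1/K$ for some $j$, and \emph{good} otherwise. In a good period $M(r_\tau)\ge M(\bar r_\tau)$. The quantities $\alpha_\tau=y_{k_\tau,\tau}/Z_\tau$ and $\beta_\tau=\min_i y_{i,\tau}/z_{i,\tau}$ have the following properties.
\begin{itemize}
\item[(i)] $\alpha_\tau\ge\kappa\alpha_{\tau-1}$ in every period, because $M(r_\tau)\ge A-B$ and $Z_\tau\le KZ_{\tau-1}$.
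\item[(ii)] $\beta_{\tau+n}\ge\kappa^n\alpha_\tau$ if periods $\tau+1,\dots,\tau+n$ are good, because then $y_{i,\tau+n}\ge(\gamma/K)^ny_{k_\tau,\tau}$, while $z_{i,\tau+n}\le K^nZ_\tau$.
\item[(iii)] $\beta_\tau\ge\beta_{\tau-1}$ if period $\tau$ is good.
\item[(iv)] $\alpha_\tau\ge\kappa^n\beta_\tau$ in every period, because $z_{k_\tau,\tau}\ge\kappa^nZ_\tau$.
\end{itemize}
Thus a run of good periods of any length multiplies $\alpha$ by at least $\kappa^{2n}$. This follows from (i) if the run is shorter than $n$, and from (ii)--(iv) otherwise. If $N$ of the first $t$ periods are bad, there are at most $N+1$ maximal good runs. Since $\alpha_0=1$,
\[
\alpha_t\ge\kappa^{2n(N+1)+N}\ge e^{-D(N+1)}.
\]
Now use $y_{k_t,t}=\alpha_tZ_t$, inequality (\ref{eq:jensen}), and $N\le\sum_{\tau,j}1_{\{r_{j,\tau}<1/K\}}$.
\end{proof}

The penalty $D$ grows only logarithmically in $K$. We can therefore fix $K\ge e^2$, depending only on $(A,B)$, such that
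\begin{equation}\label{eq:K}
\frac{w_j\log K+D}{K}\le\frac{w_j}{2}\qquad\text{for all }j.
\end{equation}
From now on a positive number divided by zero is assigned the value $K$. The second lemma shows that $\varphi_j$ rewards a hypothesis that is much closer to the truth than the current forecast.

\begin{lemma}\label{lem:hell}
Let $p,q,m$ be any densities on $S_j$, and write $\varphi=\varphi_j(q/m)$. Then
\[
\int p\varphi\ge\frac{w_j}{8}h^2(q,m)-Ch^2(p,q),\qquad \int p\varphi^2\le C\big(h^2(q,m)+h^2(p,q)\big).
\]
\end{lemma}

\begin{proof}
We first check two pointwise inequalities:
\begin{equation}\label{eq:point}
q\varphi\ge w_j(q-m)+\frac{w_j}4(\sqrt q-\sqrt m)^2,\qquad q\varphi^2\le C(\sqrt q-\sqrt m)^2.
\end{equation}
Both are trivial where $q=m=0$. Where $q>0$ and $q\ge m/K$, the bounds $\log r\ge2(1-r^{-1/2})$ and $\log K\ge2$ give
\[
q\varphi\ge2w_j(q-\sqrt{qm})=w_j(q-m)+w_j(\sqrt q-\sqrt m)^2.
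\]
Where $q<m/K$, condition (\ref{eq:K}) gives $q\varphi\ge-w_jm/2$, and the right side of the first inequality is at most $w_jm(\frac1K-1+\frac14)\le-w_jm/2$. This proves the first inequality. The second holds because $\varphi_j$ is bounded and equals $w_j\log r$ near $r=1$, so that $|\varphi_j(r)|\le C|1-r^{-1/2}|$.

Integrating (\ref{eq:point}) gives $\int q\varphi\ge\frac{w_j}4h^2(q,m)$ and $\int q\varphi^2\le Ch^2(q,m)$. By the Cauchy--Schwarz inequality,
\begin{align*}
\int(p-q)\varphi&=\int(\sqrt p-\sqrt q)^2\varphi+2\int(\sqrt p-\sqrt q)\sqrt q\,\varphi\\
&\ge-Ch^2(p,q)-Ch(p,q)h(q,m)\ge-Ch^2(p,q)-\frac{w_j}8h^2(q,m).
\end{align*}
This proves the first claim. The second follows from $p\le2q+2(\sqrt p-\sqrt q)^2$.
\end{proof}

We can now bound the forecast errors. In the next theorem the signals may form an arbitrary stochastic process. Let $p_{i,t}$ be the conditional density of $\omega_{i,t}$ given $\F_{t-1}$. The cumulative errors of the network and of a fixed state are
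\[
L_t=\sum_{\tau=1}^t\sum_ih^2(p_{i,\tau},m_{i,\tau-1}),\qquad L_t(\theta)=\sum_{\tau=1}^t\sum_ih^2\big(p_{i,\tau},\ell_i(\cdot|\theta)\big).
\]

\begin{theorem}\label{thm:oracle}
Let $\pi$ be the prior of an agent on a stale cycle, and let $0<\delta<1$. With probability at least $1-\delta$, simultaneously for all $t$ and all probability measures $\rho$ on $\Theta$,
\[
L_t\le C\Big(\int L_t(\theta)\,\rho(d\theta)+\KL(\rho\|\pi)+1+\log\frac1\delta\Big).
\]
The constant $C$ depends only on $(A,B)$.
\end{theorem}

\begin{proof}
Let $k$ be the agent. Put $x_t(\theta)=\sum_j\varphi_j(r_{j,t}(\theta))$ and $X_t=x_1+\dots+x_t$. By (\ref{eq:vector}) and Lemma \ref{lem:path}, $f_{k_t,t}\ge e^{X_t-D}f_{k,0}$ almost everywhere. The left side integrates to one, so
\begin{equation}\label{eq:budget}
\int e^{X_t(\theta)}\,\pi(d\theta)\le e^D.
\end{equation}

We have $|x_t|\le C$ and $x_t^2\le n\sum_j\varphi_j(r_{j,t})^2$. For small $\lambda>0$, therefore, $e^{-\lambda x_t}\le1-\lambda x_t+n\lambda^2\sum_j\varphi_j(r_{j,t})^2$. The conditional expectation of the right side involves only the marginals $p_{j,t}$. Write $q_j=\ell_j(\cdot|\theta)$. By Lemma \ref{lem:hell}, we can fix $\lambda$, depending only on $(A,B)$, such that
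\[
\E\big(e^{-\lambda x_t(\theta)}\,|\,\F_{t-1}\big)\le\exp\Big(-\lambda\sum_j\Big[\frac{w_j}{16}h^2(q_j,m_{j,t-1})-Ch^2(p_{j,t},q_j)\Big]\Big).
\]
Now $h^2(q,m)\ge\frac12h^2(p,m)-h^2(p,q)$, and both $L_t$ and $L_t(\theta)$ are $\F_{t-1}$-measurable. Hence, for suitable $c$ and $C$,
\[
Y_t=\int\exp\big(\lambda[cL_t-CL_t(\theta)-X_t(\theta)]\big)\,\pi(d\theta)
\]
is a nonnegative supermartingale with $Y_0=1$. By the maximal inequality, $\sup_tY_t\le1/\delta$ with probability at least $1-\delta$.

For bounded measurable $F$, Jensen's inequality gives $\int F\,d\rho\le\KL(\rho\|\pi)+\log\int e^Fd\pi$. Applying this to (\ref{eq:budget}) and to $Y_t\le1/\delta$ yields
\begin{gather*}
\int X_t\,d\rho\le\KL(\rho\|\pi)+D,\\
cL_t-C\int L_t(\theta)\,\rho(d\theta)-\int X_t\,d\rho\le\frac1\lambda\Big(\KL(\rho\|\pi)+\log\frac1\delta\Big).
\end{gather*}
Adding the two inequalities completes the proof.
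\end{proof}

We return to identically distributed signals, for which $L_t(\theta)=t\,d(\theta)^2$. Take $\rho=\pi(\cdot\,|\,d\le\epsilon)$, integrate the tail bound, and use the convexity of $h^2$. The forecast $\bar m_{i,t}$ associated with $\bar\mu_{i,t}$ then satisfies
\begin{equation}\label{eq:risk}
\sum_i\E\,h^2(p_i,\bar m_{i,t})\le C\inf_{\epsilon>0}\Big(\epsilon^2+\frac{1-\log\pi(d\le\epsilon)}{t}\Big).
\end{equation}
For instance, let $\pi$ be uniform on a Hellinger $\epsilon$-net of the model with $N$ points. The right side is then at most a constant times $\inf_\theta d(\theta)^2+\epsilon^2+(1+\log N)/t$. This is the entropy bound that determines the minimax rate in the usual nonparametric classes \cite{YB}. The network attains it without any bound on likelihood ratios, and with the robustness to misspecification of the estimators in \cite{Birge,BB}.

The constant in Theorem \ref{thm:oracle} can be large in a large network. For rule (\ref{eq:rule}) this can be avoided when the comparison is with states that are reasonably close to the truth. In this case $w_i=v_ia_{ii}$. Write $h_i(\theta)=h(p_i,\ell_i(\cdot|\theta))$.

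\begin{theorem}\label{thm:free}
Suppose that $n\ge2$ agents use rule (\ref{eq:rule}). Let $\rho$ be a probability measure under which $h_i(\theta)^2\le(1-a_{ii})/8$ almost surely for every $i$. Then
\[
\frac1t\sum_{\tau=0}^{t-1}\sum_iw_i\,\E\,h^2(p_i,m_{i,\tau})\le\frac2t\sum_iv_i\KL(\rho\|\mu_{i,0})+500\sum_i\frac{w_i}{1-a_{ii}}\int h_i^2\,d\rho.
\]
\end{theorem}

\begin{proof}
We may assume that the divergences are finite. In this proof, $f_{i,t}$ is the density with respect to $\rho$ of the absolutely continuous part of $\mu_{i,t}$. These densities satisfy (\ref{eq:vector}). Since $f_{i,t}\ge(1-a_{ii})\min_jf_{j,t-1}$, they are positive $\rho$-almost everywhere and their logarithms are integrable under $\rho\otimes\Pb$. Moreover, $\int\log f_{i,t}\,d\rho=-\KL(\rho\|\mu_{i,t})\le0$.

Fix $i$, $t$ and $\theta$, and abbreviate $a=a_{ii}$, $p=p_i$, $q=\ell_i(\cdot|\theta)$, $m=m_{i,t-1}$ and $u=h_i(\theta)^2$. For $\rho$-almost every $\theta$, $q$ vanishes almost everywhere on $\{m=0\}$. Let $G=\{p\le4q\}$ and $\zeta=\int_{G^c}p$. On $G^c$ we have $\sqrt p-\sqrt q\ge\sqrt p/2$, so $\zeta\le4u\le(1-a)/2$. The random weight
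\[
\alpha=\frac{a}{1-\zeta}\,1_G(\omega_{i,t})
\]
lies in $[0,1)$, has mean $a$, and has variance $a^2\zeta/(1-\zeta)\le8a^2u$. Apply Jensen's inequality to (\ref{eq:rule}) with weights $\alpha$ and $(1-\alpha)a_{ij}/(1-a)$, dropping the first term when $\alpha=0$. Bounding the divergence between Bernoulli distributions by their $\chi^2$-divergence, we get
\[
\log f_{i,t}\ge\alpha\log(r_{i,t}f_{i,t-1})+\frac{1-\alpha}{1-a}\sum_{j\ne i}a_{ij}\log f_{j,t-1}-\frac{(\alpha-a)^2}{a(1-a)}.
\]
With $\tilde p=p1_G/(1-\zeta)$, it follows that
\[
\E(\log f_{i,t}\,|\,\F_{t-1})\ge\sum_ja_{ij}\log f_{j,t-1}+a\Big[\KL(\tilde p\|m)-\KL(\tilde p\|q)-\frac{8u}{1-a}\Big].
\]
We have $h^2(\tilde p,p)=2-2\sqrt{1-\zeta}\le8u$. Hence $\KL(\tilde p\|m)\ge\frac12h^2(p,m)-8u$ and $h^2(\tilde p,q)\le(1+\sqrt8)^2u\le15u$. Since $\tilde p\le8q$,
\[
\KL(\tilde p\|q)\le\int_{q>0}\frac{(\tilde p-q)^2}{q}\le(1+\sqrt8)^2h^2(\tilde p,q)\le225u.
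\]
The bracket is therefore at least $\frac12h^2(p,m)-241u/(1-a)$. Multiply by $v_i$, sum over $i$, integrate with respect to $\rho\otimes\Pb$, and sum over time. The logarithms telescope because $v$ is stationary, and the result follows.
\end{proof}

Accurate forecasts do not by themselves give accurate beliefs. A mixture of false states may imitate the truth, and an agent forecasts only her own signals. The next lemma closes both gaps. It is a quantitative form of the argument by which \cite{MJ} passes from one-step to two-step forecasts. It needs one more assumption, which rule (\ref{eq:rule}) always satisfies.

\begin{assumption}\label{as:ind}
Either $B$ is diagonal, or the signals of different agents are independent.
\end{assumption}

For an agent $j$ and a measurable set $H\subseteq S_j$, let $g_{j,H}(\theta)=\int_H(\ell_j(\cdot|\theta)-p_j)$. Let $\Delta_t=\max_i\|m_{i,t}-p_i\|_1$.

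\begin{lemma}\label{lem:two}
If Assumption \ref{as:ind} holds, then for all $i$, $j$, $H$ and $t$, almost surely
\[
\int g_{j,H}^2\,d\mu_{i,t}\le C\sum_{\tau=t}^{t+n+1}\E(\Delta_\tau\,|\,\F_t).
\]
\end{lemma}

\begin{proof}
Write $g=g_{j,H}$, $V_{i,t}=\int g^2d\mu_{i,t}$ and $\psi=1_H-\int_Hp_j$. Then $|\psi|\le1$, $|g|\le1$, and $g(\theta)=\int\psi\,\ell_j(\cdot|\theta)$. Let $\hat g(s)$ be the mean of $g$ under the Bayesian update of $\mu_{j,t}$ by signal $s$. Since $\hat g(s)m_{j,t}(s)=\int g(\theta)\ell_j(s|\theta)\,\mu_{j,t}(d\theta)$, Fubini's theorem gives
\[
V_{j,t}=\int\psi\,\hat g\,m_{j,t}\le\int\psi\,\hat g\,p_j+\Delta_t.
\]
By (\ref{eq:general}) and Assumption \ref{as:ind}, $\int g\,d\mu_{j,t+1}$ equals $b_{jj}\hat g(\omega_{j,t+1})$ plus a term that is independent of $\omega_{j,t+1}$ given $\F_t$. As $\psi(\omega_{j,t+1})$ has mean zero,
\[
b_{jj}\int\psi\,\hat g\,p_j=\E\Big(\psi(\omega_{j,t+1})\int g\,d\mu_{j,t+1}\,\Big|\,\F_t\Big)\le\E(\Delta_{t+1}\,|\,\F_t).
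\]
The last step uses $\int g\,d\mu_{j,t+1}=\int_H(m_{j,t+1}-p_j)$. Therefore
\begin{equation}\label{eq:own}
V_{j,t}\le\Delta_t+b_{jj}^{-1}\,\E(\Delta_{t+1}\,|\,\F_t).
\end{equation}

For any agent $k$, the posterior mean of $g^2$ averages to $V_{k,t}$ under $m_{k,t}$, and hence to at least $V_{k,t}-\Delta_t$ under $p_k$. In vector form, (\ref{eq:general}) gives $\E(V_{t+1}|\F_t)\ge AV_t-\Delta_t\mathbf 1$. Iterating $n$ times,
\[
\E(V_{j,t+n}\,|\,\F_t)\ge\gamma^nV_{i,t}-\sum_{\tau=t}^{t+n-1}\E(\Delta_\tau\,|\,\F_t).
\]
Combining this with (\ref{eq:own}) at time $t+n$ proves the lemma.
\end{proof}

The next theorem holds for arbitrary signal spaces. It says that long-run errors are controlled by the distance from the truth to the support of one prior.

\begin{theorem}\label{thm:robust}
Suppose that Assumption \ref{as:ind} holds. Let $\pi$ be the prior of an agent on a stale cycle, and let $\eta=\inf\{\epsilon:\pi(d\le\epsilon)>0\}$. For all $i$, $j$ and $H$, almost surely
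\[
\limsup_{t\to\infty}\frac{L_t}{t}\le C\eta^2,\qquad\limsup_{t\to\infty}\int g_{j,H}^2\,d\bar\mu_{i,t}\le C\eta.
\]
If $\pi(d=0)>0$, then $\int g_{j,H}^2\,d\mu_{i,t}\to0$ almost surely.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:oracle} with $\rho=\pi(\cdot\,|\,d\le\epsilon)$ for $\epsilon>\eta$. Letting $t\to\infty$, then $\epsilon\downarrow\eta$ and $\delta\downarrow0$, gives the first claim. By the Cauchy--Schwarz inequality, $\frac1t\sum_{\tau<t}\Delta_\tau\le2(L_t/t)^{1/2}$. For fixed $k\ge1$, the variables $\Delta_{\tau+k}-\E(\Delta_{\tau+k}|\F_\tau)$ are bounded martingale differences along each residue class of $\tau$ modulo $k$. Their averages thus tend to zero almost surely. The second claim now follows by averaging Lemma \ref{lem:two} over time.

If $\pi(d=0)>0$, the choice $\rho=\pi(\cdot\,|\,d=0)$ shows that $\sup_tL_t<\infty$, so $\Delta_t\to0$ almost surely. By the bounded convergence theorem for conditional expectations along a filtration, $\E(\Delta_{t+k}|\F_t)\to0$ almost surely for each $k$. Lemma \ref{lem:two} gives the last claim.
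\end{proof}

We now come to the main result.

\begin{theorem}\label{thm:main}
Suppose that $n\ge2$ agents use rule (\ref{eq:rule}). Suppose that for each $j$, either $S_j$ is countable or the family $\{\ell_j(\cdot|\theta):\theta\in\Theta\}$ is totally bounded in $L^1$. The following are equivalent.
\begin{itemize}
\item[(a)] The truth is in the support of some agent's prior.
\item[(b)] With probability one, every agent learns.
\item[(c)] With positive probability, some agent learns.
\end{itemize}
The implication from (a) to (b) holds for every linear rule and every $n\ge1$, provided that Assumption \ref{as:ind} holds and the agent in (a) lies on a stale cycle.
\end{theorem}

\begin{proof}
We claim that for every $j$ and $\epsilon>0$ there is a finite family $\mathcal H$ of subsets of $S_j$ such that
\begin{equation}\label{eq:finite}
\|\ell_j(\cdot|\theta)-p_j\|_1\le2\epsilon+2\sum_{H\in\mathcal H}|g_{j,H}(\theta)|\qquad\text{for all }\theta.
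\end{equation}
If $S_j$ is countable, take finitely many singletons with total true probability at least $1-\epsilon$, and use $\|q-p_j\|_1=2\int(p_j-q)_+$. In the totally bounded case, take the sets $H=\{q>p_j\}$, where $q$ ranges over a finite $\epsilon$-net of the family. If $\|\ell_j(\cdot|\theta)-q\|_1\le\epsilon$, then $\|q-p_j\|_1=2\int_H(q-p_j)\le\epsilon+2|g_{j,H}(\theta)|$, which gives (\ref{eq:finite}).

Assume (a). Theorem \ref{thm:robust} applies with $\eta=0$, so $\int|g_{j,H}|\,d\bar\mu_{i,t}\to0$ almost surely for each $j$ and $H$. We have $d(\theta)^2\le\sum_j\|\ell_j(\cdot|\theta)-p_j\|_1$. Using (\ref{eq:finite}) along a sequence $\epsilon\downarrow0$, we conclude that $\int d(\theta)^2\,\bar\mu_{i,t}(d\theta)\to0$ almost surely. This is (b), and the same argument proves the last assertion.

Clearly (b) implies (c). If (a) fails, then $\xi(d<\epsilon)=0$ for some $\epsilon>0$. Every belief is absolutely continuous with respect to $\xi$, so $\bar\mu_{i,t}(d\ge\epsilon)=1$ for all $i$ and $t$, and (c) fails.
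\end{proof}

In particular, two agents with the prior of Example \ref{ex} learn. Combining (\ref{eq:finite}) with the last claim of Theorem \ref{thm:robust} also extends Theorem \ref{thm:MJ} to arbitrary state spaces.

\begin{corollary}
In the setting of Theorem \ref{thm:main}, suppose that some prior gives $\{d=0\}$ positive probability. Then $\mu_{i,t}(d\ge\epsilon)\to0$ almost surely for all $i$ and all $\epsilon>0$.
\end{corollary}

\section{Generic Failure of Learning}

In this section we show that neither the stale cycle nor the exceptional periods in Definition \ref{def:learn} can be dispensed with. We work in Freedman's environment. The state space $\Theta$ is the set of all distributions on $\mathbb N$ with the $L^1$ metric, and $\ell_i(s|\theta)=\theta(s)$. All signals are independent with distribution $\theta^*$. The agents share a prior $\pi$ in the space $\mathcal P$ of probability measures on $\Theta$, which carries the weak topology. The space $\mathcal P\times\Theta$ is Polish. A subset is \emph{residual} if it contains a countable intersection of dense open sets, in which case it is dense.

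Besides linear rules we consider two benchmarks. One is a Bayesian who sees all signals. The other is the log-linear rule, under which $f_{i,t}$ is proportional to $\prod_{j:a_{ij}>0}(r_{j,t}f_{j,t-1})^{a_{ij}}$. The proof below adapts the argument of \cite{F65}.

\begin{theorem}\label{thm:generic}
Fix one of these rules. There is a residual set of pairs $(\pi,\theta^*)$ for which $\pi$ has full support and the following hold almost surely, for every agent $i$ and every nonempty open $U\subseteq\Theta$.
\begin{itemize}
\item[(a)] For a linear rule with no stale cycle, for the log-linear rule, and for the Bayesian, $\limsup_t\bar\mu_{i,t}(U)=1$.
\item[(b)] For any linear rule, $\limsup_t\mu_{i,t}(U)\ge b_{ii}$.
\end{itemize}
\end{theorem}

\begin{proof}
It suffices to treat one agent and one set $U$ from a countable base. The condition $\pi(U)>0$ is open and dense, so full support is a residual property.

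Let $\mathcal P_0$ be the set of priors with $\int\theta(1)\cdots\theta(k)\,\pi(d\theta)>0$ for every $k$. It is a countable intersection of dense open sets. Fix a finite history of signals. The functions $\theta\mapsto\theta(s)$ and their positive powers are bounded and continuous, and their finite products have positive integral under each $\pi\in\mathcal P_0$. By induction on $t$, all normalizing constants are positive and each belief is a continuous function of $\pi\in\mathcal P_0$.

Let $W_t=\bar\mu_{i,t}(U)$ and $b=1$ in case (a), and let $W_t=\mu_{i,t}(U)$ and $b=b_{ii}$ in case (b). For each history, $W_t$ is lower semicontinuous in $\pi$. For $T\ge1$ define
\[
O_T=\Big\{(\pi,\theta^*)\in\mathcal P_0\times\Theta:\ \Pb\big(W_t>b-\tfrac1T\text{ for some }t\ge T\big)>1-\tfrac1T\Big\}.
\]
If $t$ is restricted to $[T,T']$, the probability in this definition is a sum over histories of length $T'$. Each term is a continuous function of $\theta^*$ times the indicator of an open set of priors. Sums and suprema of nonnegative lower semicontinuous functions are lower semicontinuous, so $O_T$ is open in $\mathcal P_0\times\Theta$.

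To see that $O_T$ is dense, consider the pairs of the following form. The distribution $\theta^*$ is strictly positive. The prior is supported on finitely many atoms. One of them, $\theta^+$, is a strictly positive distribution in $U$, and the others are distributions with finite support. These pairs belong to $\mathcal P_0\times\Theta$. They are dense, because distributions with finite support are dense in $\Theta$ and the mass of $\theta^+$ can be arbitrarily small.

For such a pair, $\theta^+$ always keeps positive mass, and some signal $s$ is impossible under all the other atoms. Whenever agent $i$ observes $s$, her posterior is the point mass at $\theta^+$, so that $\mu_{i,t}(U)\ge b_{ii}$ under a linear rule. This happens infinitely often, and so the pair is in $O_T$ in case (b).

Almost surely there are also $n$ consecutive periods in which all agents observe $s$. Under a linear rule, these periods multiply the vector of masses of each other atom by $(A-B)^n$, which is zero if there is no stale cycle. Under the two benchmarks one such period already eliminates these atoms. From then on every belief is the point mass at $\theta^+$. Hence $\bar\mu_{i,t}(U)\to1$, and the pair is in $O_T$ in case (a).

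Thus $\bigcap_TO_T$ is residual. The events in the definition of $O_T$ decrease in $T$. For a pair in the intersection they all have probability one, which means that $\limsup_tW_t\ge b$ almost surely.
\end{proof}

Take $U$ at positive distance from $\theta^*$. Part (a) then says that the rules it covers, which include the diffusion rule, generically fail to learn. Part (b) says that under rule (\ref{eq:rule}) surprising signals generically keep causing episodes of doubt, which by Theorem \ref{thm:main} occupy a vanishing fraction of time. Together, the two theorems classify the linear rules.

\begin{corollary}\label{cor:class}
For a linear rule satisfying Assumption \ref{as:net}, the following are equivalent.
\begin{itemize}
\item[(a)] The rule has a stale cycle.
\item[(b)] In every model with countable signal spaces, signals independent across agents, and a common prior with the truth in its support, all agents learn almost surely.
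\end{itemize}
\end{corollary}

\section{Conclusion and Future Direction}

We determined when agents who average their posteriors with their neighbors' previous beliefs learn on an infinite state space. With countably many signals, or with totally bounded models, they learn exactly when the truth is in the support of some prior. This condition is generically insufficient for Bayes' rule, for the log-linear rule, and for every linear rule without a stale cycle. The delay in communication, which may look like a defect of the rule, is what protects nearly correct hypotheses from outliers. It also gives forecast guarantees of the kind obtained in statistics from specially designed robust procedures.

Several questions remain. Theorem \ref{thm:generic} rules out almost sure convergence along all periods, but we do not know whether beliefs converge in probability along all periods. Inequality (\ref{eq:risk}) concerns each agent's forecast of her own signals, and the rate that Lemma \ref{lem:two} gives for beliefs is unlikely to be sharp. Finally, it would be useful to know whether the same protection survives when agents observe only their neighbors' actions, as in the extension proposed in \cite{MJ}.

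\end{document}
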